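# Optimal asymmetric kernels under log-concavity and weaker shape restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Abadir and Lawford (2004) proposed a cubic as the optimal kernel with skewness $c\le 2/7$. We show that nonnegativity alone admits no optimal kernel for any $c\ne0$. We then solve the problem among log-concave kernels, over their entire range $|c|\le2$. The cubic is optimal in this class exactly when $|c|\le c^*$, where $0.2833<c^*<0.2836$. For $c^*<|c|<2$, the unique optimum is an explicit cubic joined to an exponential tail. Among $s$-concave kernels with $s\le0$, optima with nonzero skewness exist precisely when $s>-1/4$, and we derive their possible forms.

*Keywords:* Nonparametric analysis; Asymmetric kernels; Integrated mean squared error (IMSE); Log-concavity; Skewness

*JEL classification:* C14

## 1. Introduction

A kernel estimate of a density $f$ from a random sample $X_1,\dots,X_n$ takes the form $\hat f(x)=(nh)^{-1}\sum_j K((x-X_j)/h)$. Let $K$ be standardised, that is, a density with zero mean and unit variance. For smooth $f$ and the best window width $h$, the leading term of the IMSE is

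$$\frac54\,n^{-4/5}R(K)^{4/5}\Big(\int f''^2\Big)^{1/5},\qquad R(K)\equiv\int K^2; \tag{1}$$

e.g. see Silverman (1986). The least value of $R$ is $R_e=3/(5\sqrt5)$, attained by the quadratic of Hodges and Lehmann (1956) and Epanechnikov (1969).

Although symmetry is asymptotically preferable (Cline, 1988), one may want the kernel to reflect a prior belief in skewness, as with income data. Abadir and Lawford (2004) therefore added the constraint $\int t^3K=c$. Their Theorem 1 gives a cubic as the minimiser of $R$ for $0<c\le2/7$. This leaves two questions. Against which competitors is the cubic optimal? And what should be used when $c>2/7$?

The first question matters because a tiny, remote mass can supply any skewness at almost no cost. The same phenomenon is familiar for Shannon entropy (Cover and Thomas, 2006, Section 12.3). It means that the theorem of Abadir and Lawford needs a restriction beyond nonnegativity.

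Log-concavity is a natural one. It holds for their cubic and for the uniform, triangular, Epanechnikov, quartic and Gaussian kernels. It is also the condition under which smoothing preserves the unimodality of every unimodal $f$ (Ibragimov, 1956). We answer both questions completely for log-concave kernels, and partly for the wider $s$-concave classes of Borell (1975).

Some related extremal results are known. Log-concave densities have $|c|\le2$, with equality only for the exponential (Bubeck and Eldan, 2015, Lemma 2; Eitan, 2021). The exponential also *maximises* $R$ in this class; e.g. see Białobrzeski and Nayar (2021). Our first-order conditions adapt the knot characterisations of Dümbgen and Rufibach (2009) and Dümbgen et al. (2011). We re-standardise after each variation, as do Grechuk and Zabarankin (2026) in their work on Chebyshev inequalities. We also count sign changes, as in Eskenazis et al. (2018) and Eitan (2021). Our problem is not convex and can have several stationary points, so we must also compare these globally.

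Section 2 derives the optimal kernels, Section 3 reports their numerical features, and Section 4 concludes.

## 2. Asymmetric kernels under shape restrictions

A kernel is a nonzero function $k\ge0$ with $\int k^2$ and $\int(1+|x|^3)k$ finite. Kernels that agree almost everywhere are identified. If $k/\int k$ has mean $\mu$ and variance $\sigma^2$, the standardised version of $k$ is $K(t)=\sigma k(\mu+\sigma t)/\int k$. We write $R(k)=\int K^2$ and $\gamma(k)=\int t^3K$.

For $|\theta|\le1$, let $C_\theta$ be the standardised version of $(1-u^2)(1-\theta u)1_{|u|<1}$. This is the cubic of Abadir and Lawford, whose parameter is $p=(5+\theta)/(5-\theta)$. Integration gives

$$\gamma(C_\theta)=\frac{2\theta(15-7\theta^2)}{7(5-\theta^2)^{3/2}},\qquad R(C_\theta)=\frac{3(7+\theta^2)\sqrt{5-\theta^2}}{175}. \tag{2}$$

The skewness increases strictly from $0$ to $2/7$ as $\theta$ goes from $0$ to $1$. Let $R_C(c)$ be the value of $R$ for the cubic with skewness $c$.

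For $\xi\ge0$, put $T(x)=(1+\xi x)^{-1/\xi}$, read as $e^{-x}$ if $\xi=0$. Let $\mathcal K_\xi$ consist of the kernels that vanish outside some interval $(a,b)$, possibly unbounded, and equal $T(\varphi)$ on it with $\varphi$ convex. Thus $\mathcal K_0$ is the log-concave class, and $\mathcal K_\xi$ is the $s$-concave class with $s=-\xi$. These classes grow with $\xi$, are closed under standardisation and reflection, and contain only unimodal kernels.

For $\xi<1/4$ and $L>0$, define

$$V(x)=1-\frac{(1-2\xi)\,x\,[2(3+\xi)-(1+\xi)(1-3\xi)x]}{4(2-\xi)},\qquad U(x)=(1-4\xi)x^3-6x^2+\frac{6x}{1-3\xi},$$

$$k_L(x)=[V(x)+d\,U(x)]\,1_{-L<x<0}+T(x)1_{x\ge0},\qquad d=-\frac{V(-L)}{U(-L)}>0. \tag{3}$$

Our first result says when an optimum exists and what forms it can take.

**Theorem 1.** *Consider minimising $R$ subject to $\gamma=c$.*

*(i) Over all kernels, or over $\mathcal K_\xi$ with $\xi\ge1/4$, the infimum for every $c\neq0$ is $R_e$, and it is not attained.*

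*(ii) Over $\mathcal K_\xi$ with $0\le\xi<1/4$, the feasible values of $c$ are*

$$|c|\le c_\xi\equiv\frac{2}{1-4\xi}\sqrt{\frac{1-3\xi}{1-\xi}},$$

*and a minimiser exists for each. Up to standardisation and reflection, $T(x)1_{x\ge0}$ is the only feasible kernel when $|c|=c_\xi$, and every minimiser is some $C_\theta$ or some $k_L$ when $|c|<c_\xi$.*

**Proof.** (i) Let $Q_\theta$ be the polynomial that equals $C_\theta$ on its support. Take a standardised $K$, with the same skewness as $C_\theta$ unless $\theta=0$. Then $\int(K-C_\theta)Q_\theta=0$, so

$$R(K)-R(C_\theta)=\int(K-C_\theta)^2+2\int K\,(C_\theta-Q_\theta). \tag{4}$$

Since $C_0\ge Q_0$, this gives the classical bound $R(K)>R_e$ for $K\ne C_0$.

By reflection, assume $c>0$. Let $k(u)=1-u^2$ on $(-1,1-\varepsilon)$, continued by $\varepsilon(2-\varepsilon)[1+(u-1+\varepsilon)/\varepsilon]^{-4}$ on $[1-\varepsilon,\Lambda]$, and zero elsewhere. The slope of $\log k$ drops at the join, so $k\in\mathcal K_{1/4}$. The tail contributes $O(\varepsilon^2)$ to $\int k^2$ and to the moments of order at most two, uniformly in $\Lambda$. Hence $R(k)\to R_e$ uniformly as $\varepsilon\to0$. For small $\varepsilon$, the skewness is below $c$ at $\Lambda=1-\varepsilon$ and tends to infinity with $\Lambda$. By continuity, some $\Lambda$ gives $\gamma(k)=c$.

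(ii) We proceed in five steps.

*Step 1: existence.* Let $0<\xi<1/4$ and let $K\in\mathcal K_\xi$ be standardised. If $K^{-\xi}$ tended to zero at $a$ or $b$, convexity would make $K$ nonintegrable. So the upper semicontinuous version of $K$ has a finite maximum $M$, at a point $m$.

Unimodality gives $K(m\pm2/M)\le M/2$. Convexity of $K^{-\xi}$ then gives $K(t)\le AM(1+M|t-m|)^{-1/\xi}$, where $A$ denotes constants depending only on $\xi$. Hence $1+m^2=\int(t-m)^2K\le A/M^2$, while Chebyshev's inequality gives $M\ge3/16$. Therefore

$$K(t)\le A(1+|t|)^{-1/\xi}. \tag{5}$$

Log-concave kernels obey this bound with, say, $\xi=1/5$.

By Helly's theorem, any sequence of standardised members of $\mathcal K_\xi$ has a pointwise convergent subsequence. The limit inherits the convexity condition, and Eq. (5) gives convergence of $R$ and of the moments up to order three. So $\gamma$ attains its extremes, and $R$ attains its minimum for each feasible $c$.

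*Step 2: variations.* Fix a standardised $K=T(\varphi)$ with skewness $c$. Put

$$\omega=K^{1+\xi},\qquad w(t)=t^3-\tfrac32ct^2-3t+\tfrac12c.$$

Note that $K'=-\varphi'\omega$, and that $\int(w\ell)'K=0$ for every affine function $\ell$.

Let $\mathcal D$ be the convex cone of Lipschitz functions $\Delta$ such that $\varphi+\varepsilon\Delta$ is convex on $(a,b)$ for small $\varepsilon>0$. The values of $R$ and $\gamma$ at $T(\varphi+\varepsilon_1\Delta_1+\varepsilon_2\Delta_2)$ are smooth near $\varepsilon_1=\varepsilon_2=0$. Indeed, $\Delta K^\xi$ is bounded by Eq. (5) if $\xi>0$, and $K$ decays exponentially if $\xi=0$. The directional derivatives are

$$\dot R(\Delta)=2\int\Big[\frac{R(K)}4(5-t^2)-K\Big]\Delta\omega,\qquad \dot\gamma(\Delta)=-\int w\Delta\omega. \tag{6}$$

Call a point of $(a,b)$ a *knot* if it lies in the support of the measure $\varphi''$. Call an open interval a *block* if each of its ends is a knot, $a$ or $b$. Suppose that $g$ is continuous on $(a,b)$, is $O(1+|t|^3)$, and satisfies

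$$\int g\Delta\omega\ge0\quad\text{for all }\Delta\in\mathcal D. \tag{7}$$

Taking $\Delta=\pm\ell$ gives $\int g\ell\omega=0$. Taking $\Delta(t)=(t-s)_+$ gives

$$G(s)\equiv\int_s^b(t-s)g\omega=\int_a^s(s-t)g\omega\ge0,\qquad G''=g\omega.$$

For compact $S\subset(a,b)$, the function $-\int_S(t-s)_+\,\varphi''(\mathrm ds)$ is in $\mathcal D$, so $\int_SG\,\mathrm d\varphi''\le0$. Hence $G=0$ at every knot, and $G'=0$ there too because $G\geq0$. This has three consequences.

- (A) On every block, $\int g\ell\omega=0$ for all affine $\ell$.
- (B) On every block where $g\not\equiv0$, there are points $x_1<x_2<x_3$ at which $g$ has signs $+,-,+$.
- (C) If $g$ has a limit at a finite end of $(a,b)$, that limit is nonnegative.

Statements (A) and (C) are immediate. For (B), statement (A) provides $x_2$ with $g(x_2)<0$. Then $G(x_2)>0$, because $G\ge0$ and $G''(x_2)<0$. Both integrals defining $G(x_2)$ may be restricted to the block, so $g$ is positive somewhere in the block on each side of $x_2$.

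*Step 3: the multiplier.* Suppose that $\dot\gamma$ does not take both signs on $\mathcal D$. Then Eq. (7) holds with $g=w$ or $g=-w$. A knot would split $(a,b)$ into two blocks, and (B) would give the cubic $w$ four zeros. So $\varphi$ is affine, and

$$[w\ell K]_a^b=\int(w\ell)'K-\varphi'\int w\ell\omega=0.$$

If $a$ and $b$ were both finite, this would force $w(a)=w(b)=0$, in addition to the two interior zeros from (B). Integrability rules out $(a,b)=\mathbb R$. So $K$ is $T1_{x\ge0}$, up to standardisation and reflection.

This argument applies in particular to any kernel that maximises or minimises $\gamma$. The skewness of $T1_{x\ge0}$ is $c_\xi$, by integration. Its truncations to $[0,\Lambda]$ realise all values in $(0,c_\xi)$. The claims about feasibility follow.

Now let $K$ be a minimiser with $|c|<c_\xi$. Then there exist $\Delta_\pm\in\mathcal D$ with $\dot\gamma(\Delta_\pm)=\pm1$. For any such pair, the implicit function theorem gives feasible kernels $T(\varphi+\varepsilon\Delta_++(\varepsilon+o(\varepsilon))\Delta_-)$ for small $\varepsilon>0$. Hence $-\dot R(\Delta_-)\le\dot R(\Delta_+)$.

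Choose $2\alpha$ between the supremum of the left side and the infimum of the right side. Then $\dot R-2\alpha\dot\gamma\ge0$ on $\mathcal D$; directions with $\dot\gamma=0$ are covered by adding a vanishing multiple of $\Delta_+$. By Eq. (6), Eq. (7) holds with

$$g=P-K,\qquad P(t)\equiv\tfrac14R(K)(5-t^2)+\alpha w(t).$$

Here $P$ is a cubic, or a quadratic with real zeros.

*Step 4: there is at most one gap.* A *gap* is a component of $(a,b)$ minus the knots. On a gap $\varphi$ is affine, so $K$ is not a nonconstant polynomial and (B) applies. Where $P>0$, put $\psi=T^{-1}(P)$. Then $\psi''$ has the sign of $(1+\xi)P'^2-PP''$.

If $P>0$ on $[x_1,x_3]$, then $\psi-\varphi$ has signs $-,+,-$ at $x_1,x_2,x_3$. In that case there is a point

$$\bar x\in(x_1,x_3)\quad\text{with}\quad\psi(\bar x)>\varphi(\bar x),\quad\psi''(\bar x)<0. \tag{8}$$

Suppose that all zeros of $P$ are real. Then $P'^2\ge PP''$, so Eq. (8) is impossible. Since $P(x_1)$ and $P(x_3)$ are positive, each gap contains two zeros of $P$, counted with multiplicity. There is thus at most one gap.

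Otherwise $\{P>0\}$ is a half-line, and Eq. (8) holds in every gap. An affine change of variable makes $P=x^3+v_1x+v_0$. On $\{P>0\}$, we then have $\psi''<0$ exactly when $x>0$ and

$$(3+9\xi)x^3+6\xi v_1x-6v_0+(1+\xi)v_1^2/x<0.$$

The left side is convex for $x>0$, so $\{\psi''<0\}$ is an interval. Two gaps would give points $\bar x<\bar y$ as in Eq. (8). The function $\psi-\varphi$ would be concave on $[\bar x,\bar y]$, and hence positive there. But it is negative at the point $x_3$ of the first gap, a contradiction.

Outside the gap, if there is one, $G\equiv0$ and so $K=P$ on the rest of $(a,b)$.

*Step 5: the ends of the support.* Statement (A) now gives $\int(K-P)K'\ell=0$. The moments of $K$ give $\int(P\ell)'K=\ell'R(K)/2$. Therefore

$$\big[(\tfrac12K^2-PK)\ell\big]_a^b=\int(K-P)K'\ell+\tfrac12\ell'R(K)-\int(P\ell)'K=0.$$

Infinite ends contribute nothing, by Eq. (5). So $K(K-2P)\to0$ at each finite end. By (C), $P\ge K$ in the limit, which forces $K\to0$. In particular, a gap cannot reach a finite end of $(a,b)$.

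If there is no gap, then $K=P$ on a bounded interval and vanishes at both ends, so $K=C_\theta$ for some $\theta$. If there were a gap with both ends inside $(a,b)$, then $a$ and $b$ would be finite zeros of $P$. All zeros of $P$ would be real, and the gap would contain two more, which is impossible.

In the remaining case, after reflection, the gap is $(s,\infty)$ with $-\infty<a<s$ and $P(a)=0$. Shift and rescale the kernel and $P$ together, so that $s=0$ and the tail is $T(x)$. Continuity and (A) give

$$P(0)=1,\qquad\int_0^\infty PT^{1+\xi}=\frac12,\qquad\int_0^\infty xPT^{1+\xi}=\frac1{4-2\xi}. \tag{9}$$

Since $\int_0^\infty x^jT^{1+\xi}=j!/\prod_{i=1}^j(1-i\xi)$ for $j\le4$, the solutions of these linear equations are $P=V+dU$ with $d$ real. Vanishing at the left end $-L$ fixes $d$ as in Eq. (3). □

From now on $\xi=0$, and Eq. (3) becomes

$$k_L(x)=P(x)1_{-L<x<0}+e^{-x}1_{x\ge0},$$

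$$P(x)=\frac{(x-2)(x-4)}8+d\,x(x^2-6x+6),\qquad d=\frac{L^2+6L+8}{8L(L^2+6L+6)}. \tag{10}$$

Let $K_L$ be the standardised version of $k_L$, and $c(L)$ its skewness. The next result decides between the candidates of Theorem 1.

**Theorem 2.** *Exactly one $L^*>0$ satisfies $c(L^*)\in[0,2/7]$ and $R(K_{L^*})=R_C(c(L^*))$. It lies in $(28,30)$, and $c^*\equiv c(L^*)$ lies in $(0.2833,\,0.2836)$. Among standardised log-concave kernels with skewness $c\in[0,2]$, the leading term of the IMSE is minimised*

*(i) only by the cubic with skewness $c$, if $c<c^*$;*

*(ii) by that cubic and by $K_{L^*}$, and by no other kernel, if $c=c^*$;*

*(iii) only by $K_L$, where $L$ is the unique solution of $c(L)=c$ in $(0,L^*)$, if $c^*<c<2$;*

*(iv) only by $e^{-(t+1)}1_{t\ge-1}$, if $c=2$.*

**Proof.** *Step 1: the family $k_L$.* We have $P(-L)=0$, $P(0)=1$ and $P(2)=-4d<0$. So $P$ has three real zeros, the middle one being some $r\in(0,2)$, and $\log P$ is concave on $(-L,0]$. Also $P'(0)=6d-3/4>-1$. Hence $k_L$ is log-concave. Note that $d'(L)<0$.

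Put $m_j=8(L^2+6L+6)\int x^jk_L$. Integration gives

$$\begin{aligned}
12m_0&=L^5+18L^4+132L^3+480L^2+864L+576,\\
-20m_1&=L^6+16L^5+98L^4+240L^3-960L-960,\\
30m_2&=L^7+15L^6+85L^5+192L^4+120L^3+480L^2+2880L+2880,\\
-210m_3&=5L^8+72L^7+390L^6+840L^5+504L^4-10080L^2-60480L-60480.
\end{aligned}\tag{11}$$

By Eq. (9), $\int k_L^2=\int Pk_L$, so Eq. (11) gives both $c(L)$ and $R(K_L)$ in closed form. With $y=1-\theta^2\in[0,1]$, Eq. (2) becomes

$$25y^2(3+2y)=\big(1-\tfrac{49}4c^2\big)(4+y)^3,\qquad R_C(c)=\tfrac3{175}\sqrt{256-12y^2+y^3}.$$

Substitution gives $c(4)>0.77$ and the following values, rounded to the digits shown:

$$\begin{array}{c|cccc}
L&c(L)&y&R(K_L)&R_C(c(L))\\\hline
28&0.283552387&0.114052&0.274202860&0.274202874\\
30&0.283334902&0.119666&0.274194612&0.274194560
\end{array}\tag{12}$$

As $L\to0$, $c(L)\to2$. As $L\to\infty$, $8L^{-2}k_L(Lu)\to u^2(1+u)$ uniformly on $(-1,0)$, and the tail becomes negligible. This limit standardises to $C_1$, so $c(L)\to2/7$ and $R(K_L)\to R_C(2/7)$.

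Since $k_L(x)$ is locally Lipschitz in $(L,x)$ and has an exponential tail, we may differentiate under the integral sign. In the variable $x=\mu+\sigma t$, the derivative $\partial K_L/\partial L$ is a positive multiple of

$$v=d'(L)\,U1_{-L<x<0}+A_0k_L+(A_1+A_2x)k_L', \tag{13}$$

for some constants $A_i$. On $x>0$, this is an affine function times $e^{-x}$, so Eq. (9) gives $\int(k_L-P)v=0$. Let $\alpha(L)$ and $\alpha_C(c)$ be the coefficients of $t^3$ in the polynomial parts of $K_L$ and of the cubic with skewness $c$. The moments of order at most two are fixed, so

$$\frac{\mathrm dR(K_L)}{\mathrm dL}=2\alpha(L)c'(L),\qquad R_C'(c)=2\alpha_C(c)\quad(0<c<2/7). \tag{14}$$

The second formula follows from Eq. (2) and $\alpha_C=3\theta(5-\theta^2)^2/2500$.

*Step 2: $c(L)$ has exactly one stationary point.* Suppose that $c'(L)=0$. Then $v$ is orthogonal to all polynomials of degree at most three. On $(-L,0)$, it equals the polynomial

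$$u=d'U+A_0P+A_1P'+A_2xP'.$$

On $x>0$, write $v=[\beta_0+\beta_1(x-1)]e^{-x}$. Define $I(u)=\int_0^\infty ue^{-x}$ and $J(u)=\int_0^\infty u\,(x-1)e^{-x}$.

The four terms $U,\ P,\ P',\ xP'$ have

$$(I,J)=(0,0),\quad(\tfrac12,-\tfrac14),\quad(-\tfrac12,\tfrac14),\quad(-\tfrac14,12d+\tfrac14),$$

and their tails in Eq. (13) have $(\beta_0,\beta_1)=(0,0),\ (1,0),\ (-1,0),\ (-1,-1)$. By linearity,

$$I(u)=\tfrac12\beta_0-\tfrac14\beta_1,\qquad J(u)=-\tfrac14\beta_0-12d\beta_1. \tag{15}$$

Put $z=1/L$. Let $\pi_0,\dots,\pi_3$ be the Legendre polynomials evaluated at $1+2zx$. They are orthogonal on $(-L,0)$, with squared norms $L/(2j+1)$. The values $I_j=I(\pi_j)$ are

$$1,\qquad1+2z,\qquad1+6z+12z^2,\qquad1+12z+60z^2+120z^3,$$

and $J_j=J(\pi_j)=z\,\mathrm dI_j/\mathrm dz$. The equations $\int v\pi_j=0$ give

$$u=-z\sum_{j=0}^3(2j+1)(\beta_0I_j+\beta_1J_j)\pi_j. \tag{16}$$

If $\beta_0=\beta_1=0$, then $A_2=0$, $A_0=A_1$ and $d'U+A_0(P+P')=0$. Setting $x=0$ gives $A_0=0$, and then $d'=0$, which is false. So substituting Eq. (16) into Eq. (15) gives a homogeneous system with a nonzero solution $(\beta_0,\beta_1)$. Its determinant must vanish:

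$$D(z)\equiv(\tfrac12+S_{11})(S_{22}-12d)-(S_{12}-\tfrac14)^2=0,$$

where

$$\begin{aligned}
S_{11}&=z\textstyle\sum(2j+1)I_j^2=16z+240z^2+2160z^3+12480z^4+46080z^5+100800z^6+100800z^7,\\
S_{12}&=z\textstyle\sum(2j+1)I_jJ_j=120z^2+2160z^3+18720z^4+92160z^5+252000z^6+302400z^7,\\
S_{22}&=z\textstyle\sum(2j+1)J_j^2=1200z^3+21600z^4+164160z^5+604800z^6+907200z^7.
\end{aligned}$$

Let $N=1+6z+6z^2$, so that $12d=2z-z(1+6z)/(2N)$. Then

$$D=Y-\frac1{16}-z+\frac{z(1+6z)}{2N}\Big(\frac12+S_{11}\Big),\qquad Y\equiv S_{11}S_{22}-S_{12}^2+\frac{S_{12}+S_{22}}2-2zS_{11}.$$

Lagrange's identity gives

$$S_{11}S_{22}-S_{12}^2=z^2\sum_{i<j}(2i+1)(2j+1)(I_iJ_j-I_jJ_i)^2.$$

The terms with $i=0$ add up to $zS_{22}$. The other three minors $I_iJ_j-I_jJ_i$ are

$$4z+24z^2+24z^3,\qquad10z+120z^2+480z^3+480z^4,\qquad6z+96z^2+576z^3+1440z^4+1440z^5,$$

all with nonnegative coefficients. So each coefficient of $Y$ is at least the corresponding coefficient of $zS_{22}+(S_{12}+S_{22})/2-2zS_{11}$, which is

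$$28z^2+1200z^3+17040z^4+124800z^5+500400z^6+1008000z^7+705600z^8. \tag{17}$$

It follows that the polynomial $ND$ begins with $-1/16-9z/8$, and that its other coefficients are nonnegative and not all zero. By Descartes' rule, $D$ has exactly one positive zero, $1/L_0$ say. At $z=1/30$, the first three terms of Eq. (17) already exceed $1/16+z$. Thus $D(1/30)>0$ and $L_0>30$.

Since $c(0+)=2$ and $c(30)<2/7=c(\infty)$, the function $c$ has an interior minimum. This must be at $L_0$, its only possible stationary point. Hence $c'<0$ on $(0,L_0)$ and $c'>0$ on $(L_0,\infty)$. Moreover $\{L:c(L)\le2/7\}=[L_1,\infty)$ for some $L_1\in(4,28)$.

*Step 3: if $c(L)\in[0,2/7]$, then $\alpha(L)<\alpha_C(c(L))$.* Here $L>4$, so $d<3/92$. Shift and rescale the cubic to obtain $C=Q1_{(\lambda_1,\lambda_2)}$, with the same moments as $k_L$ up to order three. Note that $C=\max(Q,0)$ on $(-\infty,\lambda_2]$ and $k_L=\max(P,0)$ on $(-\infty,0]$. Suppose, contrary to the claim, that $q=P-Q$ has $q'''\ge0$.

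The difference $k_L-C$ is orthogonal to all cubics, so it changes sign at least four times. It is positive for large $x$. It therefore has signs $+,-,+,-$ at some points $y_1<y_2<y_3<y_4$, and necessarily $\lambda_1<y_2$ and $y_4<\lambda_2$.

Define $F=q$ on $x\le0$ and $F=e^{-x}-Q$ on $x\ge0$. Then $F$ has those same signs at the $y_i$. Its third divided differences are nonnegative on $x\le0$, which excludes the sign pattern $(+,-,+,\le0)$ there. They are negative on $x\ge0$, which excludes $(\le0,+,-,+)$ there. We deduce in turn:

- $y_4>0$, by the first exclusion, and hence $F(\lambda_2)=e^{-\lambda_2}>0$;
- $y_2<0$, by the second exclusion applied to $y_2,y_3,y_4,\lambda_2$;
- $F(0)>0$, since otherwise either $y_1,y_2,y_3,0$ or $0,y_3,y_4,\lambda_2$ would show an excluded pattern.

Thus $q=(x-\zeta_1)(x-\zeta_2)\ell(x)$ with $y_1<\zeta_1<\zeta_2<0$, where $\ell$ is affine, nondecreasing and positive at $y_1$. So $q$ is positive and increasing on $[0,\infty)$. In particular, $P>Q\ge0$ on $[0,\lambda_2]$, and hence $C\le P1_{[0,r]}$ on $[0,\infty)$. On $x\le0$ we have $(k_L-C)q\ge0$. Therefore

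$$0=\int(k_L-C)q\ge\int_0^\infty\nu q,\qquad\nu\equiv e^{-x}-P1_{[0,r]}. \tag{18}$$

The function $e^{-x}-P$ has a negative third derivative, and so at most three zeros. It vanishes at $0$ with negative slope, is positive at $r$, and tends to $-\infty$. Hence $\nu$ changes sign once on $(0,\infty)$, from negative to positive, at some $x_0$. Also

$$\int_0^rP\le\int_0^2V+\frac d4r^2(2-r)(6-r)\le\frac56+2d<1.$$

So $\int_0^\infty\nu q\ge q(x_0)\int_0^\infty\nu>0$, contradicting Eq. (18). This proves the claim.

Since $\alpha(L)>0=\alpha_C(0)$, the claim shows that $c(L)$ never vanishes. Hence $c(L)>0$ for all $L$.

*Step 4: comparison.* On $[L_1,\infty)$, put $\delta(L)=R(K_L)-R_C(c(L))$. By Eq. (14), for $L>L_1$,

$$\delta'(L)=2\,[\alpha(L)-\alpha_C(c(L))]\,c'(L).$$

By Steps 2 and 3, $\delta$ increases strictly on $[L_1,L_0]$, then decreases strictly to its limit $0$. By Eq. (12), $\delta(28)<0<\delta(30)$. So $\delta$ has a single zero $L^*\in(28,30)$, is negative before it, and is positive after it. As $L_0>30$, the function $c$ decreases strictly on $(0,30]$, and $c(30)<c^*<c(28)$.

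By Theorem 1, a minimiser exists for $0\le c<2$, and it is either the cubic or some $K_L$ with $c(L)=c$. Reflections of $K_L$ are excluded because their skewness is negative. If $c>2/7$, there is just one candidate, with $L<L_1$. If $c\le2/7$, a candidate $K_L$ beats, ties with or loses to the cubic according as $L<L^*$, $L=L^*$ or $L>L^*$. Since $c(\cdot)$ maps $(0,L^*)$ bijectively onto $(c^*,2)$, parts (i)–(iii) follow. Part (iv) is contained in Theorem 1. □

**Remark 1.** Negative skewness is handled by replacing $t$ with $-t$.

**Remark 2.** The statement of Abadir and Lawford (2004) can also be repaired by restricting the support. Let $\lambda_3$ be the largest zero of $Q_\theta$, for $0<\theta\le1$. Since $C_\theta\ge Q_\theta$ on $t\le\lambda_3$, Eq. (4) shows that the cubic is uniquely optimal among standardised kernels with its skewness that vanish beyond $\lambda_3$. Unlike log-concavity, this restriction depends on the solution itself.

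**Remark 3.** The optimal log-concave kernel changes discontinuously at $c^*$. The $K_L$ do approach the extreme cubic $C_1$ as $L\to\infty$, but those with $L>L^*$ are never optimal. On $(c^*,2/7]$, the gain over the cubic is strict but numerically tiny. The practical value of $K_L$ is for $c>2/7$, where no kernel $C_\theta$ exists.

**Remark 4.** Since $c_\xi\to\infty$ as $\xi\uparrow1/4$, every real skewness falls under Theorem 1(ii) for a suitable $\xi$. For $\xi>0$ and $2/7<|c|<c_\xi$, each optimum is a cubic joined to a Pareto tail.

## 3. Main numerical features of the kernel $K_L$

To obtain the optimal log-concave kernel for $c\in(c^*,2)$, one solves $c(L)=c$ by bisection on $(0,30)$, using Eq. (11), and then standardises Eq. (10). For example, $L=2$ gives

$$k_2(x)=\tfrac1{88}(x+2)(6x^2-37x+44)\,1_{-2<x<0}+e^{-x}1_{x\ge0},$$

whose skewness is about $1.38$.

Table 1 reports two comparisons with the Epanechnikov kernel. By Eq. (1), the efficiency $R_e/R$ is the fraction of the sample that the Epanechnikov kernel needs to reach the same leading IMSE. The ratio of the asymptotically optimal window widths is $(R/R_e)^{1/5}$.

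**Table 1.** Optimal log-concave kernels

| Kernel | $c$ | $R$ | $R_e/R$ | $(R/R_e)^{1/5}$ |
|---|---|---|---|---|
| Epanechnikov | 0 | 0.2683 | 1 | 1 |
| Cubic or $K_{L^*}$ | $c^*$ | 0.2742 | 0.979 | 1.004 |
| $K_{16}$ | 0.295 | 0.2746 | 0.977 | 1.005 |
| $K_8$ | 0.395 | 0.2784 | 0.964 | 1.007 |
| $K_4$ | 0.774 | 0.2946 | 0.911 | 1.019 |
| $K_2$ | 1.380 | 0.3331 | 0.806 | 1.044 |
| $K_1$ | 1.787 | 0.3852 | 0.697 | 1.075 |
| Exponential | 2 | 0.5000 | 0.537 | 1.133 |

A skewness of $0.77$ costs about 9% in efficiency and changes the window width by about 2%. The cost rises steeply as the exponential is approached.

## 4. Concluding comments

We have determined every optimal log-concave kernel with prescribed skewness. This extends the range of $c$ from $2/7$ to $2$, and identifies exactly where the cubic is optimal in that class. Since $-\log R$ is the Rényi entropy of order two, Theorem 2 also gives the largest such entropy of a log-concave law with three given moments.

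Optimality here concerns the leading term of the IMSE for a given $c$, and the choice of $c$ remains a separate matter. For $0<\xi<1/4$, we have proved existence and found the possible forms of the optimum, but have not settled its uniqueness or located the change between the two forms.
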